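\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The Expected Number of Equilibria of Channel Selection Games in Fading Parallel Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper counts the pure Nash equilibria (NE) of the game in which each of $K$ transmitters selects one of $S$ channels to a receiver that treats interference as noise. For particular channel gains, the number of NE grows exponentially with $K$. The main contribution is a proof that fading removes this growth in expectation. Under independent Rayleigh fading, with arbitrary powers, path losses and noise levels, the expected number of NE is at most $(C\rho\log^3\rho)^S$ for every $K$. Here $C$ is an absolute constant and $\rho$ is the total bandwidth divided by that of the narrowest channel. For equal bandwidths the bound is $S^{S+o(S)}$, and this exponent is optimal. A weaker bound, also free of $K$, holds for independent Rician and Nakagami fading. We then fix the channels and let $K$ grow, with i.i.d.\ Rayleigh fading. The number of NE converges in distribution, and its mean converges to $e^{\tr M}/\det(I+M)$ for an explicit $S\times S$ matrix $M$. With two identical channels and a fixed signal-to-noise ratio, the limit is $\frac35e^{2/3}\approx1.17$.
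\end{abstract}

\section{Introduction}\label{SecIntro}

A parallel multiple access channel (MAC) consists of $K$ transmitters, one receiver and $S$ orthogonal channels. When there is no scheduler, each transmitter maximizes its own spectral efficiency, and two games arise. In the power allocation (PA) game, a transmitter may spread its power over all channels. In the channel selection (CS) game, it must use exactly one. The PA game almost surely has a unique Nash equilibrium (NE) \cite{MBML}, so its outcome is predictable. The CS game always has a pure NE, but it may have several \cite{PBLD,PLD}. How much the equilibrium concept predicts about such a network depends on how many there are.

Perlaza, Lasaulce and Debbah \cite{PLD} raised this counting problem. They described all NE for $K=S=2$, simulated the distribution of their number for three transmitters, and proposed a bound of order $S2^K$. Any bound valid for all gains must be exponential in $K$. Indeed, suppose that all gains, noise levels and bandwidths are equal and that $S$ divides $K$. Then the
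\begin{equation}\label{EqWorst}
\frac{K!}{((K/S)!)^S}=\Theta\big(S^KK^{-(S-1)/2}\big)\qquad(S\text{ fixed})
\end{equation}
balanced profiles are all strict NE, and they remain so for nearby gains. (For $K=S=4$ this gives $24$ equilibria, which exceeds the value $22$ of the bound in the 2011 version of \cite{PLD}.) The relevant question is therefore how many equilibria there are under fading. Bistritz and Leshem \cite{BL} showed that channel selection in a fading interference channel has many poor equilibria when $K=S$ is large and interference is strong. We know of no earlier bound for the parallel MAC that stays finite as $K$ grows.

Expected numbers of equilibria have been studied for games with unstructured random payoffs \cite{RS,McL}. In the CS game, all $KS^K$ payoffs depend on only $KS$ random variables, so those results do not apply. Smoothed analysis is closer in spirit. It bounds the expected number of Pareto optima of a perturbed problem by a polynomial in the number of variables, for a fixed number of objectives \cite{BV,MO}. Laws of large numbers and central limit theorems for discrete games with many players are given in \cite{Menzel}.

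Two of our tools are classical. Conditioning on the entries that a solution uses, so that the others stay independent, goes back to the analysis of random linear programs \cite{DFM}. Counting stable states by integrating over a self-consistent field is the Kac--Rice method, used for spin glasses in \cite{TE}. The new step is to compare each equilibrium of the discrete game with the unique solution of a convex problem. The comparison costs a factor for each transmitter that depends on its share of the received power. These shares add up to less than $S$, however many transmitters there are.

The contributions are the following.
\begin{itemize}
\item For independent gains with a regularity property shared by Rayleigh, Rician and Nakagami fading, the expected number of NE is bounded uniformly over the number of transmitters, their powers, their path losses and the noise levels (Theorem~\ref{ThGeneral}).
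\item For independent Rayleigh fading and equal bandwidths, the largest possible expectation is $S^{S+o(S)}$ (Theorem~\ref{ThRayleigh} and Corollary~\ref{CorSharp}).
\item For i.i.d.\ Rayleigh fading, fixed channels and $K\to\infty$, which is the large-system regime of \cite{PLD}, we obtain the limit of the mean in closed form and identify the limiting distribution. All equilibria agree outside a set of transmitters whose size is bounded in probability (Theorem~\ref{ThLimit}).
\end{itemize}

Sec.~\ref{SecModels} describes the models and Sec.~\ref{SecAux} gives the deterministic facts that we need. Sec.~\ref{SecMain} states the main results, and Sec.~\ref{SecNum} evaluates them in examples. Sec.~\ref{SecConc} concludes. The main proofs are in the appendices.

\section{Models}\label{SecModels}

\subsection{System Model}

Transmitters are indexed by $k\in\{1,\dots,K\}$ and channels by $s\in\{1,\dots,S\}$, with $S\ge2$. Channel $s$ has noise power $\sigma_s^2>0$ and occupies a fraction $b_s>0$ of the bandwidth, where $\sum_sb_s=1$. We write
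\[
\rho=1/\min_sb_s .
\]
Thus $\rho\ge S$, with equality for equal bandwidths. Logarithms are natural.

Let $g_{ks}>0$ be the power received from transmitter $k$ when it puts its whole budget on channel $s$. This gain includes the transmit power, the path loss and the fading. Throughout, the $g_{ks}$ are independent and have continuous distribution functions $F_{ks}$, which may all be different. \emph{Rayleigh fading} means that $g_{ks}$ is exponential with an arbitrary mean $\Omega_{ks}>0$.

\begin{definition}\label{DefRegular}
The fading is \emph{$d$-regular} if $F_{ks}(cx)\le c^dF_{ks}(x)$ for all $k,s$, all $x>0$ and all $c\ge1$.
\end{definition}

This property is unchanged when a gain is multiplied by a constant. It holds whenever the density $f$ is positive and satisfies $xf'(x)\le(d-1)f(x)$. Hence Rayleigh fading is $1$-regular and Nakagami-$m$ fading is $m$-regular. Rician fading with factor $\kappa$ is $(1+\kappa/4)$-regular, since $f(x)\propto e^{-x}I_0(2\sqrt{\kappa x})$ gives $xf'/f\le\sqrt{\kappa x}-x\le\kappa/4$.

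\subsection{Game Models}

A profile of the CS game is a vector $a\in\{1,\dots,S\}^K$. Define the \emph{load} of channel $s$ and the \emph{share} of transmitter $k$ by
\[
T_s=\sigma_s^2+\sum_{k:\,a_k=s}g_{ks},\qquad z_k=\frac{g_{ka_k}}{T_{a_k}} .
\]
The shares on any one channel add up to less than one. With single-user decoding, the utility of a transmitter $k$ on channel $s=a_k$ is
\[
u_k=b_s\log\Big(1+\frac{g_{ks}}{T_s-g_{ks}}\Big)=-b_s\log(1-z_k).
\]

\begin{definition}[Pure Nash Equilibrium]
A profile $a$ is an NE if $u_k\ge b_t\log(1+g_{kt}/T_t)$ for all $k$ and all $t\ne a_k$. The number of NE is denoted by $N$.
\end{definition}

In the PA game, each transmitter divides its budget among the channels and receives the sum of the resulting rates.

\section{Auxiliary Results}\label{SecAux}

\subsection{General Results}

Both games have the exact potential $\sum_sb_s\log T_s$ \cite{PBLD,PLD}, so $N\ge1$. If channels are viewed as agents and transmitters as goods, the NE are the local maxima, under single transfers, of a weighted Nash social welfare (compare \cite{CFSV}).

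For a given profile, we call $g_{ka_k}$, $1\le k\le K$, the \emph{used gains}. For $s=a_k$ and $t\ne s$, put
\begin{equation}\label{EqTheta}
\theta_{kt}=T_t\big((1-z_k)^{-b_s/b_t}-1\big),\qquad
\theta^\circ_{kt}=T_t\,z_k\,\frac{b_s}{b_t}.
\end{equation}
Both thresholds depend only on the used gains. The profile is an NE exactly when $g_{kt}\le\theta_{kt}$ for all such pairs. By the water-filling conditions, it is also an equilibrium of the PA game exactly when $g_{kt}\le\theta^\circ_{kt}$ for all such pairs. The mean value theorem gives
\begin{equation}\label{EqCompare}
1\le\theta_{kt}/\theta^\circ_{kt}\le(1-z_k)^{-1-b_s/b_t}.
\end{equation}

\subsection{A Known Result Concerning the Power Allocation Game}

We need only the following elementary case of the uniqueness established in \cite{MBML}.

\begin{lemma}\label{LemUnique}
Prescribe the channels of some transmitters, possibly none. At most one profile follows this prescription and satisfies $g_{kt}<\theta^\circ_{kt}$ for every other transmitter $k$ and every $t\ne a_k$.
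\end{lemma}

\begin{IEEEproof}
Suppose that $a\ne a'$ both do, with loads $T$ and $T'$. If $a_k=s$ and $a'_k=t\ne s$, then $b_sg_{ks}/T_s>b_tg_{kt}/T_t$. Summing over these transmitters gives $\sum_sb_s(T_s-T'_s)/T_s>0$. The same holds with $a$ and $a'$ exchanged. Adding the two inequalities gives $-\sum_sb_s(T_s-T'_s)^2/(T_sT'_s)>0$, which is impossible.
\end{IEEEproof}

\subsection{New Results Concerning the Channel Selection Game}

The first lemma bounds the load of a channel from below using only the gains on that channel.

\begin{lemma}\label{LemColumn}
At any NE and for any channel $t$,
\[
\sum_{k=1}^K\frac{g_{kt}}{T_t+g_{kt}}\le\rho .
\]
This remains true if some used gains $g_{kt}$ are replaced by $g_{kt}/(1-z_k)$ while $T_t$ is kept fixed.
\end{lemma}

\begin{IEEEproof}
Let $s=a_k$. If $s\ne t$, the NE condition bounds the $k$th term by $1-(1-z_k)^{b_s/b_t}\le\max(1,b_s/b_t)z_k$. If $s=t$, the term is at most $z_k$, and it equals $z_k$ after replacement. In all cases it is at most $\rho b_sz_k$. Finally, $\sum_kb_{a_k}z_k\le1$.
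\end{IEEEproof}

The second lemma compares two equilibria. For $s=a_k$ and $t\ne s$, call the pair $(k,t)$ \emph{marginal} at $a$ if $g_{kt}\ge T_t$ or
\begin{equation}\label{EqMarginal}
-b_t\log(1-g_{kt}/T_t)\ge b_s\log(1+g_{ks}/T_s).
\end{equation}

\begin{lemma}\label{LemTwo}
If $a$ and $a'$ are NE with loads $T$ and $T'$, then
\[
\sum_s\frac{b_s}{T_s}(T'_s-T_s)^+\le\sum_{(k,t)\text{ marginal at }a}\frac{b_t}{T_t}\,g_{kt}.
\]
\end{lemma}

\begin{IEEEproof}
Let $U=\{s:T'_s>T_s\}$. A transmitter with $a_k=s$ and $a'_k=t\ne s$ contributes
\[
\frac{b_tg_{kt}}{T_t}\one_{\{t\in U\}}-\frac{b_sg_{ks}}{T_s}\one_{\{s\in U\}}
\]
to the left side. It suffices to show that $(k,t)$ is marginal whenever this is positive. In that case $t\in U$, and we may assume $g_{kt}<T_t$. If $s\in U$, then \eqref{EqMarginal} follows from $-\log(1-x)\ge x\ge\log(1+x)$. If $s\notin U$, it follows from the NE condition at $a'$, because $T'_t>T_t$ and $T'_s\le T_s$.
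\end{IEEEproof}

\section{Multiplicity of Equilibria and Special Cases}\label{SecMain}

\subsection{Bounds for Any Number of Transmitters}

\begin{theorem}\label{ThGeneral}
Under independent $d$-regular fading, for every $K$ and all noise levels,
\[
\E N\le(3\rho+1)^S\,16^{\,dS\rho}.
\]
\end{theorem}

The proof is given in Appendix~\ref{AppGeneral}. For Rayleigh fading, a different comparison yields a much smaller bound.

\begin{theorem}\label{ThRayleigh}
There is an absolute constant $C$ such that, under independent Rayleigh fading, for every $K$, all mean gains $\Omega_{ks}$ and all noise levels,
\[
\E N\le\big(C\rho\log^3\rho\big)^S .
\]
\end{theorem}

The proof is given in Appendix~\ref{AppRayleigh}. Both bounds are uniform in the mean gains. By conditioning, they also hold when positions and shadowing are random and arbitrarily correlated, provided that the small-scale fading is independent of them.

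\begin{corollary}\label{CorSharp}
Let $N^*(S)$ be the supremum of $\E N$ over all networks with $S$ channels of equal bandwidth and independent Rayleigh fading. Then $S!\le N^*(S)\le(CS\log^3S)^S$. In particular, $N^*(S)=S^{S+o(S)}$.
\end{corollary}

\begin{IEEEproof}
Take $K=S$ and let the noise tend to zero. With probability tending to one, all $S!$ collision-free profiles are NE. The upper bound is Theorem~\ref{ThRayleigh} with $\rho=S$.
\end{IEEEproof}

\subsection{The Case of Large Systems}\label{SecLarge}

In this subsection, $S$ and the $b_s$ are fixed, $K\to\infty$, and the gains are i.i.d.\ with distribution function $F(x)=1-e^{-x}$. We assume that $\sigma_s^2/K\to n_s\in[0,\infty)$. The case $n_s=0$ includes any fixed signal-to-noise ratio (SNR). The case $n_s=nb_s$ corresponds to a fixed bandwidth per transmitter, as in \cite{PLD}. Mean gains that depend only on the channel can be absorbed into the noise levels.

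Let $g=(g_1,\dots,g_S)$ be the gain vector of one transmitter. For $\tau\in(0,\infty)^S$, define
\[
V(g;\tau)=g_se_s\quad\text{with } s=\arg\max_t\,b_tg_t/\tau_t,\qquad m(\tau)=\E V(g;\tau),
\]
where $e_s$ is the $s$th unit vector. Appendix~\ref{AppMean} shows that the equations
\begin{equation}\label{EqFixed}
\tau_s=n_s+m_s(\tau),\qquad 1\le s\le S,
\end{equation}
have a unique solution $\tau^*$. Put $p_s=b_s/\tau^*_s$. For $s\ne t$ and $w>0$, let
\begin{equation}\label{EqLambda}
\Lambda_{st}(w)=\frac{w}{p_sp_t}\,e^{-w/p_s-w/p_t}\prod_{j\ne s,t}F(w/p_j),\qquad
\ell_{st}=\int_0^\infty w\,\Lambda_{st}(w)\,dw .
\end{equation}
Let $L$ be the Laplacian matrix with $L_{st}=-\ell_{st}$ and $L_{ss}=\sum_{t\ne s}\ell_{st}$, and define
\[
M=\diag(b)^{-1}L .
\]

The limiting distribution is described by the transmitters that are almost indifferent between two channels. For each ordered pair $s\ne t$, take an independent Poisson process of points $(w,r)\in(0,\infty)^2$ with intensity $\Lambda_{st}(w)\,dw\,dr$. Such a point has \emph{origin} $s$, \emph{destination} $t$, \emph{weight} $w$ and \emph{slack} $r$. For a finite set $J$ of points, let $b_sY_s(J)$ be the total weight in $J$ with destination $s$ minus the total weight in $J$ with origin $s$. Call $J$ \emph{stable} if every point $(s,t,w,r)$ satisfies
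\begin{equation}\label{EqStable}
\begin{aligned}
r&\ge Y_s(J)-Y_t(J)&&\text{if it is not in }J,\\
r&\le Y_s(J)-Y_t(J)+w/b_s+w/b_t&&\text{if it is in }J.
\end{aligned}
\end{equation}
The empty set is stable. Let $N^\circ$ be the number of stable sets.

\begin{theorem}\label{ThLimit}
Under the assumptions of this subsection, the following hold as $K\to\infty$.
\begin{enumerate}
\item[(i)] The expected number of NE converges:
\[
\E N\longrightarrow\mu:=\frac{e^{\tr M}}{\det(I+M)} .
\]
\item[(ii)] The variable $N^\circ$ is almost surely finite, and
\[
\Prob(N=j)\longrightarrow\frac{\mu}{j}\,\Prob(N^\circ=j),\qquad j\ge1 .
\]
These limits form a probability distribution with mean $\mu$.
\item[(iii)] The number of transmitters whose channel is not the same at all NE is bounded in probability. Uniformly over the NE, the fraction of transmitters on channel $s$ converges in probability to $x_s=\Prob(p_sg_s=\max_tp_tg_t)$.
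\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{AppMean} and~\ref{AppLaw}. It shows that $1/\det(I+M)$ is the limiting probability that nobody splits power at the equilibrium of the PA game. The factor $e^{\tr M}$ measures how much weaker the equilibrium conditions of the CS game are. Since $M$ has $S-1$ positive eigenvalues and one zero eigenvalue, $\mu>1$. Thus uniqueness fails with positive limiting probability.

\begin{corollary}\label{CorSym}
In Theorem~\ref{ThLimit}, suppose that $b_s=1/S$ and $n_s=n/S$ for all $s$. With $H_S=\sum_{i=1}^S1/i$,
\[
\mu=\Big(\frac{e^\alpha}{1+\alpha}\Big)^{S-1},\qquad
\alpha=\frac{S}{S-1}\cdot\frac{(H_S-1)^2+\sum_{i=2}^Si^{-2}}{H_S+n}.
\]
\end{corollary}

\begin{IEEEproof}
The largest of $S$ unit exponentials has mean $H_S$, so $\tau^*_s=(n+H_S)/S$ and $p_s=p=1/(n+H_S)$. The second largest has density $S(S-1)e^{-2x}F(x)^{S-2}$, mean $H_S-1$ and variance $\sum_{i=2}^Si^{-2}$. If $A$ is its second moment, then $\ell_{st}=pA/(S(S-1))$. Every nonzero eigenvalue of $M$ equals $S^2\ell_{st}=\alpha$.
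\end{IEEEproof}

For fixed $n$ and large $S$, this gives $\log\mu=S\log S-S\log\log S+O(S)$. The exponent in Corollary~\ref{CorSharp} is therefore also attained by heavily loaded networks at any fixed SNR.

\section{Numerical Examples}\label{SecNum}

\subsection{Impact of the Number of Channels and of the SNR}

For identical channels and a fixed SNR, the formula of Corollary~\ref{CorSym} with $n=0$ gives the following values.
\[
\begin{array}{c|cccc}
S&2&3&4&8\\\hline
\alpha&0.667&0.864&1.022&1.463\\
\mu&1.17&1.62&2.60&50.9
\end{array}
\]
Since $\Prob(N=1)\ge2-\E N$, a large network with two identical channels has a unique NE with limiting probability at least $0.83$. By \eqref{EqWorst}, the same network has order $2^K/\sqrt K$ equilibria for some gains. Also, $\mu$ decreases to $1$ as the noise per transmitter $n$ increases. This agrees with the trend observed for small networks in \cite{PLD}.

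\subsection{Impact of the Bandwidths}

Theorem~\ref{ThLimit}(iii) corrects the rule $x_s=b_s$ proposed in \cite{PLD}, which overlooks that transmitters select channels according to their gains. Take $S=2$ and $n_s=nb_s$. Direct integration gives $x_1=p_1/(p_1+p_2)$, $m_1=1-x_2^2$ and $m_2=1-x_1^2$. If $x_s=b_s$, then $\tau^*_1=\tau^*_2$, and \eqref{EqFixed} yields $(n+1)(b_1-b_2)=0$. For two channels, the rule thus holds only when the bandwidths are equal.

\section{Conclusions}\label{SecConc}

The CS game can have exponentially many equilibria in the number of transmitters, but under independent regular fading their expected number is bounded in terms of the channels and the fading parameter alone. For Rayleigh fading and equal bandwidths, the best such bound is $S^{S+o(S)}$. In large i.i.d.\ Rayleigh systems, the number of equilibria has a limiting distribution with an explicit mean, and the choice among equilibria concerns only a number of transmitters that is bounded in probability. The proofs use independence across channels, and correlated small-scale fading is not covered. We also do not know whether the factor $\log^3\rho$ in Theorem~\ref{ThRayleigh} can be removed.

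\appendices

\section{Proof of Theorem~\ref{ThGeneral}}\label{AppGeneral}

For a profile $a$, call transmitter $k$ \emph{dominant} if $z_k>1/2$. This depends only on the used gains, and each channel has at most one dominant transmitter. Let $A_a$ be the event that $a$ is an NE. Let $B_a$ be the event that, for all $k$ and all $t\ne a_k$,
\[
g_{kt}\le\theta_{kt}\ \text{ if $k$ is dominant},\qquad g_{kt}<\theta^\circ_{kt}\ \text{ otherwise}.
\]
By \eqref{EqCompare}, $B_a\subseteq A_a$.

\textbf{First step: few of the events $B_a$ occur together.} Suppose that $a$ is an NE and that $k$ is dominant on $s$. Every $j$ with $g_{js}\ge g_{ks}$ contributes more than $1/3$ to the sum in Lemma~\ref{LemColumn}. Hence $g_{ks}$ is among the $\lfloor3\rho\rfloor$ largest gains on channel $s$. For given gains, there are therefore at most $(3\rho+1)^S$ possible placements of dominant transmitters at an NE. By Lemma~\ref{LemUnique}, each placement belongs to at most one profile for which $B_a$ occurs. Thus, for every realization,
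\begin{equation}\label{EqFew}
\sum_a\one_{B_a}\le(3\rho+1)^S .
\end{equation}

\textbf{Second step: $A_a$ is not much more likely than $B_a$.} Condition on the used gains of $a$. The other gains remain independent, so
\begin{equation}\label{EqW}
\Prob(A_a\mid\text{used gains})=W_a\,\Prob(B_a\mid\text{used gains}),\qquad
W_a=\prod_{k:\,z_k\le1/2}\ \prod_{t\ne a_k}\frac{F_{kt}(\theta_{kt})}{F_{kt}(\theta^\circ_{kt})}.
\end{equation}
The denominators are positive by $d$-regularity. For $z\le1/2$ we have $(1-z)^{-1}\le4^z$. Hence \eqref{EqCompare} and $d$-regularity give
\begin{equation}\label{EqWBound}
\log_4W_a\le d\sum_s\sum_{t\ne s}\Big(1+\frac{b_s}{b_t}\Big)\sum_{k:\,a_k=s}z_k\le d(S-1)(S+\rho)\le2dS\rho .
\end{equation}
Therefore $\E N=\sum_a\Prob(A_a)\le16^{dS\rho}\sum_a\Prob(B_a)$, and \eqref{EqFew} completes the proof.

\section{Proof of Theorem~\ref{ThRayleigh}}\label{AppRayleigh}

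Let $\lambda>3$ solve $e^\lambda=\rho\lambda^3$, and put $\varepsilon=1/\lambda$. Then $\lambda=O(\log\rho)$. Almost surely all NE are strict, because the thresholds \eqref{EqTheta} do not involve the unused gains.

Call transmitter $k$ \emph{pinned} if $z_k>1-\varepsilon$, and \emph{free} otherwise. Let $D$ be the set of pairs $(k,a_k)$ with $k$ pinned. It contains at most one pair for each channel. Let $E_{a,D}$ be the set of gain matrices for which $a$ is a strict NE with pinned set $D$. On $E_{a,D}$, define $\hat g=\Psi_{a,D}(g)$ by
\begin{equation}\label{EqHat}
\hat g_{ka_k}=\frac{g_{ka_k}}{1-z_k}\quad\text{for free }k,
\end{equation}
leaving all other entries unchanged.

\textbf{First step: $D$ and $\hat g$ determine $a$ and $g$.} Let $\nu_s$ be $\sigma_s^2$ plus the gain of the transmitter pinned on $s$, if there is one. The function
\[
H(y)=\sum_sb_s\big(y_s+\nu_se^{-y_s}\big)+\sum_{k\text{ free}}\max_s\,b_s\log\big(1+\hat g_{ks}e^{-y_s}\big)
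\]
is strictly convex on $\mathbb R^S$ and depends only on $D$ and $\hat g$. For a free transmitter on channel $s$,
\[
b_s\log(1+\hat g_{ks}/T_s)=u_k,\qquad \frac{\hat g_{ks}}{T_s+\hat g_{ks}}=z_k .
\]
Since $a$ is a strict NE, at the point $y_s=\log T_s$ the maximum for $k$ is attained only at $a_k$. So $H$ is differentiable there, and
\[
\frac{\partial H}{\partial y_s}=b_s\Big(1-\frac{\nu_s}{T_s}-\sum_{k\text{ free},\,a_k=s}z_k\Big)=0 .
\]
This point is thus the unique minimizer of $H$. It determines $T$, then $a$, and then $g$ through $1/g_{ka_k}=1/\hat g_{ka_k}+1/T_{a_k}$ for free $k$. Consequently each $\Psi_{a,D}$ is injective, and for fixed $D$ the images $\Psi_{a,D}(E_{a,D})$ are disjoint.

\textbf{Second step: change of variables.} Differentiate $1/\hat g_{ks}=1/g_{ks}-1/T_s$ with respect to the gains of the free transmitters on $s$. This gives
\[
\frac{\partial\hat g_{ks}}{\partial g_{js}}=\frac{\one_{\{j=k\}}-z_k^2}{(1-z_k)^2}.
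\]
The determinant of this block is $(1-\sum_kz_k^2)\prod_k(1-z_k)^{-2}$, where $k$ ranges over those transmitters. It is at least one, since $\sum_kz_k^2\le\max_kz_k$. The Jacobian of $\Psi_{a,D}$ is the product of these determinants, so it is also at least one.

Let $f$ be the joint density of the gains, and write $X_{ks}=\hat g_{ks}/\Omega_{ks}$. For free $k$ we have $\hat g_{ka_k}-g_{ka_k}=z_k\hat g_{ka_k}$. It follows that
\begin{equation}\label{EqChange}
\Prob(E_{a,D})\le\int_{\Psi_{a,D}(E_{a,D})}\exp\Big(\sum_{k\text{ free}}z_kX_{ka_k}\Big)f(\hat g)\,d\hat g .
\end{equation}

\textbf{Third step: decoupling the channels.} For a positive vector $v\in\mathbb R^K$, let $\zeta(v)$ be the smallest $\zeta\ge0$ such that $\sum_kv_k/(\zeta+v_k)\le\rho$. It is nondecreasing in $v$. Define
\[
\omega_{ks}=\frac{\hat g_{ks}}{\zeta(\hat g_{1s},\dots,\hat g_{Ks})+\hat g_{ks}},\qquad
Z_s=\sum_k\min(\omega_{ks},1-\varepsilon)\,(X_{ks}-\lambda)^+ .
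\]
These quantities depend only on column $s$ of $\hat g$, and $\sum_k\omega_{ks}\le\rho$.

Suppose that $\hat g\in\Psi_{a,D}(E_{a,D})$. Lemma~\ref{LemColumn} gives $\zeta(\hat g_{1s},\dots,\hat g_{Ks})\le T_s$. A free transmitter on $s$ therefore has $z_k\le\min(\omega_{ks},1-\varepsilon)$. A transmitter pinned on $s$ has $\omega_{ks}>1/3$, which leaves at most $3\rho$ candidates for it.

The free shares on $s$ add up to at most $1$, and to at most $\varepsilon$ if a transmitter is pinned on $s$. Using $X\le\lambda+(X-\lambda)^+$, we obtain
\[
\sum_{k\text{ free},\,a_k=s}z_kX_{ks}\le
\begin{cases}
1+Z_s&\text{if a transmitter is pinned on }s,\\
\lambda+Z_s&\text{otherwise.}
\end{cases}
\]
Now sum \eqref{EqChange} over $a$, using the disjointness from the first step, and then over $D$. Under $f(\hat g)\,d\hat g$, the $X_{ks}$ are independent unit exponentials. Hence
\begin{equation}\label{EqProduct}
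\E N\le\prod_s\big(e^\lambda+3e\rho\big)\,\E e^{Z_s}.
\end{equation}

\textbf{Fourth step: a single channel.} Fix $s$ and omit it from the notation. Let $X'_k=\min(X_k,1)$, and define $\omega'_k$ from the vector $(\Omega_kX'_k)_k$ in the same way as $\omega_k$. Then $\sum_k\omega'_k\le\rho$. If $X_k\ge1$, monotonicity of $\zeta$ gives $\omega_k\le X_k\omega'_k$. Thus
\[
Z\le\sum_{k:\,X_k\ge1}\xi_k,\qquad \xi_k=\min(X_k\omega'_k,1-\varepsilon)\,(X_k-\lambda)^+ .
\]
Given $X'$, the variables $X_k-1$ in this sum are independent unit exponentials. From $e^\xi\le1+\xi e^\xi$ we get
\[
\E\big[e^{\xi_k}\mid X'\big]\le1+\omega'_k\,e^{1-\lambda}\int_0^\infty(\lambda+x)\,x\,e^{-\varepsilon x}\,dx
=1+3\lambda^3e^{1-\lambda}\omega'_k=1+\frac{3e\,\omega'_k}{\rho}.
\]
So $\E e^Z\le e^{3e}$. Substituting in \eqref{EqProduct} gives
\[
\E N\le\big(e^{3e}\rho\,(\lambda^3+3e)\big)^S ,
\]
which proves the theorem.

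\section{Proof of Theorem~\ref{ThLimit}(i)}\label{AppMean}

In this appendix and the next, $c$ and $C$ are positive constants that may depend on $S$, the $b_s$ and the $n_s$, but not on $K$.

\textbf{First step: the limiting loads.} Write $\tau_s=e^{y_s}$. For this step, define $p_s=b_s/\tau_s$, $\ell_{st}$ and $L$ at an arbitrary $\tau$. We have
\[
m_s(\tau)=\int_0^\infty xf_{s,\tau}(x)\,dx,\qquad f_{s,\tau}(x)=e^{-x}\prod_{t\ne s}F(xp_s/p_t).
\]
Differentiating and substituting $w=p_sx$ gives $\partial m_s/\partial y_t=-L_{st}/p_s$. Consider
\[
\Gamma(y)=\sum_sb_s\big(y_s+n_se^{-y_s}\big)+\E\max_sb_sg_se^{-y_s}.
\]
It is coercive, because it is at least $\sum_sb_s(y_s+e^{-y_s}/S)$. Its gradient has components $b_s-p_s(n_s+m_s)$. Its Hessian $\diag(p_s(n_s+m_s))+L$ is positive definite. Hence \eqref{EqFixed} has a unique solution $\tau^*$. At this solution, the derivative of $\tau\mapsto\tau-m(\tau)$ is
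\begin{equation}\label{EqJac}
\mathcal J=I+\diag(p)^{-1}L\diag(\tau^*)^{-1},\qquad\det\mathcal J=\det(I+M)>0 .
\end{equation}
From now on, $p_s=b_s/\tau^*_s$.

Let $G$ be the event that some profile satisfies $g_{kt}<\theta^\circ_{kt}$ for all $k$ and all $t\ne a_k$. By Lemma~\ref{LemUnique} this profile is unique, and we call it $a^\circ$. On $G$, the vector $(\log(T_s/K))_s$ of $a^\circ$ is a stationary point, hence a minimizer, of the convex function
\[
\Gamma_K(y)=\sum_sb_s\Big(y_s+\frac{\sigma_s^2}{K}e^{-y_s}\Big)+\frac1K\sum_k\max_sb_sg_{ks}e^{-y_s}.
\]
By the law of large numbers, $\Gamma_K\to\Gamma$ pointwise in probability. When finite convex functions converge in this sense to a function with a unique minimizer, their minimizers converge in probability \cite[App.~II]{AG}. Hence $T/K\to\tau^*$ on $G$, and $a^\circ_k$ maximizes $p_sg_{ks}$ for all but $o(K)$ transmitters.

Put $w_k=p_{a_k}g_{ka_k}$. The law of large numbers now shows that, on $G$, the profile $a^\circ$ satisfies in probability
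\begin{equation}\label{EqTypical}
\frac TK\to\tau^*,\qquad\max_kw_k\le C\log K,\qquad
\frac1K\sum_{k:\,a_k=s}\varphi(w_k)\to\int_0^\infty\varphi(w)\pi_s(w)\,dw ,
\end{equation}
for every continuous $\varphi$ of polynomial growth. Here $\pi_s(w)=p_s^{-1}e^{-w/p_s}\prod_{t\ne s}F(w/p_t)$, which has total mass $x_s$. With $\psi(x)=xF'(x)/F(x)=x/(e^x-1)$, note that
\begin{equation}\label{EqPiPsi}
\pi_s(w)\,\psi(w/p_t)=\Lambda_{st}(w).
\end{equation}

\textbf{Second step: $\Prob(G)\to1/\det(I+M)$.} Fix $0<\delta<\frac12\min_sx_s$ and a small closed ball $\mathcal U$ centered at $\tau^*$. Let $K_s(a)$ be the number of transmitters on channel $s$. For $\tau\in\mathcal U$, define
\[
q_\tau(x)=\sum_{a:\,\min_sK_s(a)\ge\delta K}\ \prod_sf_{s,\tau}^{*K_s(a)}(x_s),
\]
where $*$ denotes a convolution power. This is the density of $\sum_kV(g_k;\tau)$ restricted to the event that every channel is chosen at least $\delta K$ times. The probability of that event tends to one uniformly on $\mathcal U$.

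For a fixed $a$, integrating out the unused gains shows that $\Prob(G,\,a^\circ=a)$ is the integral of $\prod_kf_{a_k,T/K}(g_{ka_k})$ over the used gains. Integrate first over the slices on which $T$ is constant, and then sum over $a$. By \eqref{EqTypical},
\begin{equation}\label{EqKR}
\Prob(G)=\int_{K\mathcal U}q_{T/K}(T-\sigma^2)\,dT+o(1),\qquad\sigma^2=(\sigma_s^2)_s .
\end{equation}

We need a local limit estimate for $\tilde q_\tau(v)=K^{S/2}q_\tau(Km(\tau)+\sqrt K\,v)$. Once normalized, the densities $f_{s,\tau}$ have characteristic functions of modulus at most $(1+cu^2)^{-1/2}$, uniformly on $\mathcal U$. For small $u$ this follows from Taylor's formula, for large $u$ from bounded variation, and in between from compactness. By Fourier inversion, their $j$-fold convolutions are $O(j^{-1/2})$ and have derivatives $O(j^{-1})$. So the functions $\tilde q_\tau$ are uniformly bounded and uniformly Lipschitz.

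By Chernoff's bound, the mass of $\tilde q_\tau$ outside the ball of radius $R$ is at most $Ce^{-cR}$. By the Lipschitz property, a value $h$ at a point forces mass at least $ch^{S+1}$ within a bounded distance of that point. Together these give
\begin{equation}\label{EqDom}
\tilde q_\tau(v)\le Ce^{-c|v|}.
\end{equation}
Moreover, as $K\to\infty$ and $\tau\to\tau^*$, the central limit theorem and equicontinuity show that $\tilde q_\tau$ converges locally uniformly to a Gaussian density $\phi$. Its covariance is that of $V(g;\tau^*)$, which is nonsingular.

By \eqref{EqJac}, there are points $\tau_K\to\tau^*$ with $\tau_K-m(\tau_K)=\sigma^2/K$. Substitute $T=K\tau_K+\sqrt K\,h$ in \eqref{EqKR}. The integrand becomes $\tilde q_{T/K}(v)$ with
\[
v=\sqrt K\,\big(T/K-m(T/K)-\sigma^2/K\big).
\]
For fixed $h$ we have $v\to\mathcal Jh$. If $\mathcal U$ is small enough, then $|v|\ge c|h|$ on the whole domain. By \eqref{EqDom} and dominated convergence,
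\[
\Prob(G)\longrightarrow\int_{\mathbb R^S}\phi(\mathcal Jh)\,dh=\frac1{\det(I+M)} .
\]

\textbf{Third step: dominant transmitters are negligible.} We use the notation of Appendix~\ref{AppGeneral}. If an NE has a dominant transmitter on $s$, then $T_s<2\max_kg_{ks}$. Lemma~\ref{LemColumn} then gives $\sum_kg_{ks}\le3\rho\max_kg_{ks}$, an event of probability $o(1)$. Since $B_a\subseteq A_a$, relations \eqref{EqFew}--\eqref{EqWBound} show that the expected number of NE with a dominant transmitter is $o(1)$.

When there is no dominant transmitter, $B_a$ is the event that $G$ occurs and $a^\circ=a$. Hence, for any property $\mathcal H$ of a profile and its used gains, \eqref{EqW} gives
\begin{equation}\label{EqTransfer}
\E\,\#\{\text{NE with property }\mathcal H\}=\E\big[W_{a^\circ};\ G,\ a^\circ\text{ has property }\mathcal H\big]+o(1).
\end{equation}
Here $W_{a^\circ}\le C$ by \eqref{EqWBound}.

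\textbf{Fourth step: the limit of $W_{a^\circ}$.} The function $y\mapsto\log F(e^y)$ has derivative $\psi(e^y)$ and a bounded second derivative. Under \eqref{EqTypical}, uniformly in $k$ and $t$ and with $s=a_k$,
\[
\theta^\circ_{kt}=(1+o(1))\frac{w_k}{p_t},\qquad
\log\frac{\theta_{kt}}{\theta^\circ_{kt}}=\frac{z_k}{2}\Big(1+\frac{b_s}{b_t}\Big)+O(z_k^2)
=(1+o(1))\frac{w_k}{2K}\Big(\frac1{b_s}+\frac1{b_t}\Big).
\]
By \eqref{EqTypical}, \eqref{EqPiPsi} and the symmetry $\ell_{st}=\ell_{ts}$, on $G$ we have, in probability,
\[
\log W_{a^\circ}\longrightarrow\sum_s\sum_{t\ne s}\frac{\ell_{st}}2\Big(\frac1{b_s}+\frac1{b_t}\Big)=\tr M .
\]
Bounded convergence in \eqref{EqTransfer} gives $\E N=e^{\tr M}\Prob(G)+o(1)$, which proves (i).

\section{Proof of Theorem~\ref{ThLimit}(ii) and (iii)}\label{AppLaw}

We look at the network from one of its equilibria. Define a probability measure on pairs $(g,a)$ by
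\[
\Q(\mathcal A)=\frac{1}{\E N}\,\E\sum_{a\text{ NE}}\one_{\{(g,a)\in\mathcal A\}} .
\]
Then
\begin{equation}\label{EqBias}
\Prob(N=j)=\frac{\E N}{j}\,\Q(N=j).
\end{equation}
By \eqref{EqTransfer}, the relations \eqref{EqTypical} hold in $\Q$-probability. Since $\E N$ is bounded, the expected number of NE that violate any one of them by a fixed amount tends to zero. Taking $\varphi=1$ proves the second statement of (iii). The estimates below are made under \eqref{EqTypical}.

\textbf{First step: the Poisson limit.} Under $\Q$, given $a$ and its used gains, the other gains are independent, and $g_{kt}$ is a unit exponential conditioned to be at most $\theta_{kt}$. In particular, $g_{kt}\le Cw_k$. Define the slack
\[
r_{kt}=K\log\frac{u_k}{b_t\log(1+g_{kt}/T_t)}\ge0 .
\]
The condition $r_{kt}\le R$ is equivalent to $g_{kt}\ge\theta_{kt}e^{-(1+o(1))R/K}$. Since $F$ is $1$-regular, its conditional probability is at most $2R/K$ for every $R$. For fixed $R$, it equals $(\psi(w_k/p_t)+o(1))R/K$, uniformly in $k$.

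By \eqref{EqTypical}, \eqref{EqPiPsi} and the Poisson limit theorem for independent rare events, the points $(a_k,t,w_k,r_{kt})$ converge in distribution to the Poisson process of Sec.~\ref{SecLarge}. The bound $2R/K$ and the moment bounds in \eqref{EqTypical} control the points with large $w$. So the convergence holds, as a convergence of finite point sets, on every region $\{r\le C(R+w)\}$. With probability tending to one, no transmitter has two points in such a region. Each point in the region satisfies $g_{kt}=(1+o(1))w_k/p_t$.

\textbf{Second step: nearby equilibria.} Let $N_R$ be the number of NE $a'$ whose loads satisfy $\|T'-T\|_\infty\le R$. Consider any profile $a'$ with loads in this range. Let $\Delta_{kj}$ be the change, from $a$ to $a'$, in the power received on channel $j$ from transmitters other than $k$. Then $|\Delta_{kj}|\le R+Cw_k$. The logarithm of the utility that $k$ would obtain on $j$ changes by
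\begin{equation}\label{EqLinear}
-(1+o(1))\frac{\Delta_{kj}}{K\tau^*_j}.
\end{equation}
Hence, if $r_{kt}>C(R+w_k)$, channel $t$ remains strictly worse for $k$ than channel $a_k$. Only the points in the region $\{r\le C(R+w)\}$ can describe moves to a new equilibrium or profitable deviations from it.

Let $J$ be a subset of these points, and let $a'$ result from making the corresponding moves. Then $(T'_s-T_s)/\tau^*_s=Y_s(J)+o(1)$. By \eqref{EqLinear}, the new slack of the origin over the destination is, up to $o(1)$,
\[
r-Y_s+Y_t\quad\text{for a point outside }J,\qquad
r-\Big(Y_s+\frac w{b_s}\Big)+\Big(Y_t-\frac w{b_t}\Big)\quad\text{for a point in }J.
\]
The NE conditions require the first quantity to be nonnegative and the second to be nonpositive. These are the conditions \eqref{EqStable}.

Almost surely, no condition in the limiting process holds with equality, and $|\tau^*_sY_s(J)|\ne R$ for all $s$ and $J$. Therefore, under $\Q$, the count $N_R$ converges in distribution to the number $N^\circ_R$ of stable sets with $\max_s|\tau^*_sY_s(J)|\le R$. Each $N^\circ_R$ is almost surely finite, and $N^\circ_R\uparrow N^\circ$ as $R\to\infty$.

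\textbf{Third step: distant equilibria are negligible.} Let $\Xi(a)$ be the sum of $g_{kt}$ over the pairs that are marginal at $a$. Expanding the logarithms in \eqref{EqMarginal} shows that a marginal pair has $r_{kt}\le Cw_k$. So the conditional expectation of $\Xi(a)$ given the used gains is at most $(C/K)\sum_kw_k^2$, and $\Xi(a)$ is bounded in $\Q$-probability.

Call an NE \emph{$R$-good} if $T/K\in\mathcal U$ and $\Xi(a)\le R$. Let $N^{\rm g}_R$ and $N^{\rm b}_R$ count the $R$-good NE and the remaining ones. We have just shown that
\begin{equation}\label{EqBad}
\lim_{R\to\infty}\limsup_{K\to\infty}\E N^{\rm b}_R=0 .
\end{equation}
Applying Lemma~\ref{LemTwo} in both directions, the loads of any two $R$-good NE differ by at most $CR$. Hence
\[
\E\big[N^{\rm g}_R;\ N^{\rm g}_R>j\big]\le\E N\cdot\Q(N_{CR}>j).
\]
For fixed $R$, the second step shows that the right side tends to zero as $j\to\infty$, uniformly in $K$. Together with \eqref{EqBad}, this proves that the variables $N$ are uniformly integrable.

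If $N^{\rm b}_R=0$, then $N=N_{CR}$. By \eqref{EqBad} and uniform integrability,
\[
\lim_{R\to\infty}\limsup_{K\to\infty}\Q(N\ne N_{CR})
\le\lim_{R\to\infty}\limsup_{K\to\infty}\E\big[N;\ N^{\rm b}_R\ge1\big]=0 .
\]
So, under $\Q$, the count $N$ is tight and converges in distribution to $N^\circ$, which is therefore almost surely finite. Now \eqref{EqBias} and part (i) give the limits in (ii). By uniform integrability, these limits form a probability distribution with mean $\mu$.

Finally, when $N^{\rm b}_R=0$, every transmitter whose channel varies between NE has a point in the region $\{r\le C(R+w)\}$. The number of such transmitters is thus bounded in $\Q$-probability. Since $N\ge1$, any event $\mathcal A$ that depends only on the gains satisfies $\Prob(\mathcal A)\le\E N\cdot\Q(\mathcal A)$. This proves the first statement of (iii) and completes the proof.

\begin{thebibliography}{99}

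\bibitem{PLD} S.~M. Perlaza, S.~Lasaulce, and M.~Debbah, ``Equilibria of channel selection games in parallel multiple access channels,'' arXiv:1112.1895, 2011. Revised version in \emph{EURASIP J. Wireless Commun. Netw.}, 2013:15, 2013.

\bibitem{PBLD} S.~M. Perlaza, E.~V. Belmega, S.~Lasaulce, and M.~Debbah, ``On the base station selection and base station sharing in self-configuring networks,'' in \emph{Proc. VALUETOOLS}, 2009.

\bibitem{MBML} P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Distributed learning policies for power allocation in multiple access channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, 2012.

\bibitem{BL} I.~Bistritz and A.~Leshem, ``Game theoretic dynamic channel allocation for frequency-selective interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.

\bibitem{RS} Y.~Rinott and M.~Scarsini, ``On the number of pure strategy Nash equilibria in random games,'' \emph{Games Econ. Behav.}, vol.~33, 2000.

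\bibitem{McL} A.~McLennan, ``The expected number of Nash equilibria of a normal form game,'' \emph{Econometrica}, vol.~73, 2005.

\bibitem{BV} R.~Beier and B.~V\"ocking, ``Random knapsack in expected polynomial time,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.

\bibitem{MO} A.~Moitra and R.~O'Donnell, ``Pareto optimal solutions for smoothed analysts,'' \emph{SIAM J. Comput.}, vol.~41, 2012.

\bibitem{Menzel} K.~Menzel, ``Inference for games with many players,'' \emph{Rev. Econ. Stud.}, vol.~83, 2016.

\bibitem{DFM} M.~E. Dyer, A.~M. Frieze, and C.~J.~H. McDiarmid, ``On linear programs with random costs,'' \emph{Math. Program.}, vol.~35, 1986.

\bibitem{TE} F.~Tanaka and S.~F. Edwards, ``Analytic theory of the ground state properties of a spin glass. I. Ising spin glass,'' \emph{J. Phys. F}, vol.~10, 1980.

\bibitem{CFSV} V.~Conitzer, R.~Freeman, N.~Shah, and J.~W. Vaughan, ``Group fairness for the allocation of indivisible goods,'' in \emph{Proc. AAAI}, 2019.

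\bibitem{AG} P.~K. Andersen and R.~D. Gill, ``Cox's regression model for counting processes: A large sample study,'' \emph{Ann. Statist.}, vol.~10, 1982.

\end{thebibliography}
\end{document}
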